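# The Price of Arbitrary Communication Patterns in Federated Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In asynchronous local SGD, each client decides when to contact the server, subject only to doing so once in every $\Delta$ rounds. The early analysis of this algorithm paid for asynchrony by replacing $\Delta$ with $\Delta^2$. Avdyukhin & Kasiviswanathan (2021) removed this square from the standard worst-case bounds. We ask whether it is also absent on problems where synchronous training does better than those bounds. For logistic regression on separable data, it is not. Up to factors $T^{o(1)}$, the worst-case loss after $T$ rounds, with the best non-increasing step sizes in $(0,1]$, is exactly $1/T+\Delta^2/T^2$. Synchronous communication achieves $1/T$ for gaps almost as large as $T$. The lower bound uses a pattern that makes the training process run a counter, which keeps a third of the data misclassified for $\Delta^{2-o(1)}$ rounds. A one-line change to the server update restores the synchronous guarantee under every pattern.

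## 1. Introduction

In federated learning, a server and $N$ clients minimize

$$f(x)=\frac1N\sum_{i=1}^N f^{(i)}(x),$$

where only client $i$ holds the data defining $f^{(i)}$. Clients save communication by taking many SGD steps between contacts with the server. Since the server often cannot dictate when these contacts happen, one would like performance to depend only on the longest silence $\Delta$, called the *gap*.

For smooth objectives with bounded gradients, the asynchronous analysis of Basu et al. (2019) tolerated only the square root of the gap allowed under synchronous communication. Avdyukhin & Kasiviswanathan (2021) proved that their algorithm, AsyncCommSGD, meets the synchronous bounds under arbitrary patterns.

That comparison concerns guarantees for large classes of functions. Arbitrary patterns could still be costly on a problem where synchronous training is unusually fast. We study such a problem: logistic regression on separable data. It is the two-class case of the linear model in their experiments, and it satisfies their smoothness and bounded-gradient assumptions.

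### 1.1. Our Model and Results

We keep their communication model and use step sizes of at most one, which is the order of the inverse smoothness constant. For this overview, suppose that the number of examples and the inverse of their separation are polylogarithmic in the horizon $T$. Minibatch SGD then has loss $T^{-1+o(1)}$. Table 1 lists the gaps at which this rate survives.

*Table 1: Gaps $\Delta$ that preserve the rate of minibatch SGD on separable logistic regression, up to factors $T^{o(1)}$.*

| Communication | Previous bound | Our bound |
|---|---|---|
| Synchronous | $\sqrt T$ suffices (Crawshaw et al., 2025b) | $T$ suffices |
| Arbitrary, AsyncCommSGD | none that we know of | $\sqrt T$ suffices and **cannot be improved** |
| Arbitrary, weighted averaging | none that we know of | $T$ suffices |

Our main result is that the optimally tuned worst-case loss of AsyncCommSGD is

$$T^{\pm o(1)}\left(\frac1T+\frac{\Delta^2}{T^2}\right).$$

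Corollaries 2.4 and 3.2 give the precise statements. The lower bound covers every non-increasing step-size sequence in $(0,1]$. It uses exact gradients and a pattern fixed before training.

With step size one, synchronous training fits the data after $\Delta^{1+o(1)}$ rounds. Another pattern with the same gap leaves a third of the examples misclassified for $\Delta^{2-o(1)}$ rounds. During this period, no weighted average of the server iterates does better (Theorem 3.1).

### 1.2. Related Work

**Arbitrary Patterns.** We take the algorithm from Avdyukhin & Kasiviswanathan (2021). Like them and Stich (2018), we analyze it through a virtual sequence. Our results are consistent with theirs, because their bounds do not give loss $1/T$ here even for synchronous patterns.

**Local Steps on Separable Data.** The closest work is Crawshaw et al. (2025b). For synchronous, full-gradient training with any step size $\gamma$, they prove loss $O(1/(\gamma T))$ after a transient of roughly $\gamma\Delta^2$ local steps. For $\gamma\le1$, we extend this bound to stochastic gradients and arbitrary patterns. We show that it is essentially tight for arbitrary patterns and loose for synchronous ones. Crawshaw et al. (2025a) analyze a synchronous method that begins with small steps. Zhu et al. (2024) study the limiting classifier for $\gamma=O(1/\Delta)$.

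**Long Transients.** Wu et al. (2024) introduced the division into unstable and stable phases that our upper bound follows. For centralized gradient descent with a large step $\eta$, Wen et al. (2026) show that the worst-case transient is polylogarithmic in $\eta$ when the sample size, dimension and separation are fixed. Our instances grow polylogarithmically and have a polynomial transient, which comes from timing alone.

**Borrowed Ideas.** Proposition 2.2 adapts the perceptron argument of Novikoff (1962), which McDonald et al. (2010) applied to synchronous averaging. Our modified server update is a mixing rule in the style of Xie et al. (2019), with weights chosen to conserve a mean. The lower bound uses two familiar devices: rotating a vector by successive projections (e.g., Hundal, 2004) and making an algorithm simulate a counter (e.g., Friedmann, 2009).

**Preliminaries.** There are $n$ examples of norm at most one, with labels absorbed into their signs. Client $i$ holds a multiset $A_i$ of $n/N$ examples, and

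$$f^{(i)}(x)=\frac Nn\sum_{a\in A_i}\ell(\langle a,x\rangle),\qquad \ell(v)=\log(1+e^{-v}).$$

We call $\langle a,x\rangle$ the *margin* of $a$ at $x$, and count $a$ as misclassified if its margin is nonpositive. The data have *separation* $\rho>0$ if some unit vector gives every example margin at least $\rho$. Let $\mathcal D_T$ be the class of data sets with $n\le\log^9T$ and $\rho\ge\log^{-9}T$.

A *pattern* is a sequence of sets $\mathcal C_1,\mathcal C_2,\ldots\subseteq[N]$. It has *gap* $\Delta$ if every client appears in at least one of any $\Delta$ consecutive sets. It is *synchronous* if every set is $\emptyset$ or $[N]$. The constants $c,C$ and those in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

## 2. The Algorithms

The server model $x_t$ and the local models $x_t^{(i)}$ start at zero. In round $t$, client $i$ computes

$$v_{t+1}^{(i)}=x_t^{(i)}+\sum_{a\in A_i}m_{t,a}\,a,\qquad m_{t,a}=\gamma_t\,\pi_{t,a}\,|\ell'(\langle a,x_t^{(i)}\rangle)|.$$

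Here $\gamma_t\in(0,1]$. The minibatch weights $(\pi_{t,a})_{a\in A_i}$ form a probability vector, are independent across rounds, and have mean $N/n$. We call $m_{t,a}$ the *mass* of this step on $a$.

Let $y_t^{(i)}$ be the model that client $i$ last downloaded, initially zero. **AsyncCommSGD** updates the server by

$$x_{t+1}=x_t+\frac1N\sum_{i\in\mathcal C_{t+1}}\bigl(v_{t+1}^{(i)}-y_t^{(i)}\bigr).\tag{1}$$

**Weighted averaging** uses instead

$$x_{t+1}=x_t+\frac1{2N+|\mathcal C_{t+1}|}\sum_{i\in\mathcal C_{t+1}}\bigl(v_{t+1}^{(i)}-x_t\bigr).\tag{2}$$

Under either rule, the clients in $\mathcal C_{t+1}$ continue from $x_{t+1}$ and the others continue from $v_{t+1}^{(i)}$.

### 2.1. Convergence Analysis

The proofs for this section are in Appendix B. The pattern may depend on the samples.

**Definition 1 (Virtual sequence).** Put $N'=N$ under rule (1) and $N'=3N$ under rule (2). Define

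$$z_t=\frac1{N'}\sum_{\tau<t}\sum_a m_{\tau,a}\,a.$$

Divide time into windows $[kW,(k+1)W)$ of length $W\ge\Delta$, and write $z^k=z_{kW}$. Let $M_k$ be the total mass in window $k$. Put $\mu_{-1}=0$ and $\mu_k=\mu_{k-1}/2+M_k$. For $t$ in window $k$, let $\mu(t)$ be $\mu_{k-1}/2$ plus the mass in rounds $[kW,t)$.

**Proposition 2.1 (Distance Bound).** *Under either rule, at any time $t$ in window $k$, the server model and all local models are within $4\mu(t)$ of $z^k$.*

The only difference between the settings of Table 1 is how much mass they can spend. Set $\chi=0$ for rule (2), and also for rule (1) with a synchronous pattern. Set $\chi=1$ otherwise.

**Proposition 2.2 (Mass Bound).** *With constant step size $\gamma$, the total mass in $T$ rounds is at most*

$$N'\rho^{-2}\,(2\log T+6\chi\gamma\Delta+3).$$

Once the number of windows is much larger than this bound, some window has very little mass. We show that from this window on, the virtual sequence behaves like gradient descent.

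**Theorem 2.3.** *Let $T\ge3$, $\delta\in(0,1)$, and*

$$W=\left\lceil\max\{\Delta,\ n/\gamma,\ 432\,n\rho^{-2}\log(4nT/\delta)\}\right\rceil .$$

*Suppose that $T\ge CN\rho^{-3}W(\log T+\chi\gamma\Delta)$. With constant step size $\gamma$ and any pattern of gap $\Delta$, with probability at least $1-\delta$,*

$$f(x_T)=O\!\left(\frac1{\rho^2\gamma T}\right).$$

**Corollary 2.4.** *Let $T$ be large and $1\le\Delta\le T$. For every data set in $\mathcal D_T$ and every pattern of gap $\Delta$, each of the following holds with probability at least $1-1/T$.*

1. *With a constant step size depending only on $T$ and $\Delta$, AsyncCommSGD has $f(x_T)\le\operatorname{polylog}(T)\,(1/T+\Delta^2/T^2)$.*
2. *If $\chi=0$ and $\Delta\le T/\log^{100}T$, step size one gives $f(x_T)\le\operatorname{polylog}(T)/T$.*

**Remark 2.5.** AsyncCommSGD also attains the second guarantee under arbitrary patterns if its step size starts small and increases geometrically. The restriction to non-increasing steps in the next section is therefore necessary.

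## 3. A Matching Lower Bound

**Theorem 3.1.** *Let $B,H,\Delta$ be positive integers, $q=BH+2$ and $E=\log\Delta+3$. There is a data set in $\mathbb R^{q+2}$, with $O(q)$ clients, one example per client and separation $\Omega(q^{-7/2}/E)$, for which the following holds. If all step sizes lie in $[\gamma,1]$ and*

$$\gamma\Delta\ge Cq^8E^2(33B)^H,\tag{3}$$

*then there is a pattern of gap $\Delta$ under which every convex combination of the AsyncCommSGD iterates $\{x_t:t\le B^H\Delta/3\}$ misclassifies at least a third of the examples.*

Take $\gamma=1$, $B=\lceil\log\Delta\rceil$ and the largest $H$ allowed by (3). The instance then has polylogarithmic size and inverse separation, and it remains unsolved for $\Delta^{2-O(1/\log\log\Delta)}$ rounds. Smaller steps avoid the construction, but they reduce the loss more slowly.

**Corollary 3.2.** *Let $T$ be large and $1\le\Delta\le T$. For every non-increasing sequence of step sizes in $(0,1]$, there are a data set in $\mathcal D_T$ and a pattern of gap $\Delta$ on which AsyncCommSGD satisfies*

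$$\min_{t\le T}f(x_t)\ge T^{-O(1/\log\log T)}\left(\frac1T+\frac{\Delta^2}{T^2}\right).$$

We describe the construction here and verify it in Appendix C.

### 3.1. The Data Set

For a sufficiently small constant $c$, set

$$K=32B+1,\quad \kappa=\frac1{8q},\quad \Lambda=\frac{40}\kappa,\quad N=600\Lambda,\quad \theta=\frac c{q^2},\quad \zeta=\frac{\theta}{4NE}.$$

Let $\mathcal B=\{0,*\}\cup([H]\times[B])$. For distinct $b,b'\in\mathcal B$, define

$$\kappa_{bb'}=\begin{cases}\kappa+2K^{-|h-h'|}&\text{if }b=(h,j),\ b'=(h',j'),\ h\ne h',\\ \kappa&\text{otherwise.}\end{cases}$$

Every row satisfies

$$\sum_{b'\ne b}\kappa_{bb'}\le\kappa q+\frac{4B}{K-1}=\frac14.\tag{4}$$

By diagonal dominance, there are unit vectors $u_b\in\mathbb R^q$ with $\langle u_b,u_{b'}\rangle=-\kappa_{bb'}$.

Write a model as $x=(y,\xi)\in\mathbb R^2\times\mathbb R^q$. For $j$ modulo $100$, put

$$r_j=\bigl(\cos\tfrac{\pi j}{50},\sin\tfrac{\pi j}{50}\bigr),\qquad p_j=\frac{(r_j,\theta u_0)}{\sqrt{1+\theta^2}}.$$

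The examples are assigned as follows.

| Clients | Example |
|---|---|
| One *pusher* for each $j$ | $p_j$ |
| $N/3$ *stragglers* | $p_{50}$ |
| One *battery* for each $b\in\mathcal B$ | $(r_{50},u_b)/\sqrt2$ |
| One *starter* | $\zeta\,(r_0,u_*/40)$ |
| All others, at least $N/3$ | $p_0$ |

By (4), the vector $(0,\sum_bu_b)$ has norm at most $\sqrt q$ and gives every example margin $\Omega(\zeta)$. This proves the claimed separation.

Write $\sigma_b=\langle u_b,\xi\rangle$. If $\sigma_0\le0$, then $\langle p_0+p_{50},x\rangle\le0$, so a third of the examples are misclassified. **It therefore suffices to keep the server in the half-space $\sigma_0\le0$.**

### 3.2. The Pattern

Pushers turn $y$ around the origin, shrinking it slightly. Stragglers can download a model when $y$ points along $r_0$ and report when it points the opposite way. Their stale corrections then enlarge $y$. The pattern can thus raise or lower $\|y\|$ at will. During each turn, every client has a moment when its example is correctly classified, and it can check in then with little effect.

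Turning $y$ slowly raises $\sigma_0$, which would eventually let the algorithm fit the data. A stale report from battery $b$ counters this by raising $\sigma_b$ and lowering every other $\sigma_{b'}$. However, the battery works only while $\sigma_b$ is small compared with $\|y\|$.

When the $B$ batteries $(h,1),\ldots,(h,B)$ are exhausted, we enlarge $y$ and use one battery of level $h+1$ to restore them. We then shrink $y$ again. This implements a counter in base $B+1$. Each additional digit multiplies the lifetime by $B+1$ and the required gap by about $K=O(B)$. The number of counter steps is therefore almost linear in $\Delta$, and each step can occupy $\Delta/2$ rounds.

## 4. Concluding Remarks

On separable data, the gap alone does not determine the performance of AsyncCommSGD. Arbitrary timing can lengthen the transient from about $\Delta$ rounds to about $\Delta^2$, and no further. Weighted averaging or a step-size warm-up removes this cost.

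Our pattern is adversarial and its constants are large, so we make no claim about how often the effect occurs in practice. It would be useful to know whether round-robin or random patterns behave like synchronous ones, and to determine the remaining $T^{o(1)}$ factor.

# Appendix

## A. Missing Preliminaries

The logistic loss satisfies

$$0<\ell''(v)\le|\ell'(v)|\le\min\{1,\ell(v),e^{-v}\},$$

and $\ell(v)\le2|\ell'(v)|$ for $v\ge0$. In particular, changing $v$ by $s$ changes both $\ell(v)$ and $|\ell'(v)|$ by a factor of at most $e^{|s|}$.

Let $g(x)=\frac1n\sum_a|\ell'(\langle a,x\rangle)|$. Then

$$\rho\,g\le\|\nabla f\|\le g\le\min\{1,f\},\qquad \|\nabla^2f\|\le g.\tag{5}$$

The first inequality follows by taking the inner product with the separating unit vector. At a point where all margins are nonnegative, we also have $f\le2g$.

## B. Missing Details from Section 2.1

**Proof of Proposition 2.1.** Under rule (1), every model is a sum of past steps $m_{\tau,a}a$ with coefficients in $\{0,1/N,1\}$. Each client downloaded a model during window $k-1$ or later. By then, every client had reported during window $k-2$. Thus all steps before window $k-2$ have coefficient $1/N$, as they do in $z^k$. The distance is at most $M_{k-2}+M_{k-1}$ plus the mass in $[kW,t)$, which is at most $4\mu(t)$. Windows with negative index have zero mass.

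Rule (2) replaces the participating models by their weighted mean, with weight $2N$ for the server and one for each client. Hence

$$z_t=\frac1{3N}\Bigl(2Nx_t+\sum_ix_t^{(i)}\Bigr).$$

During window $k$, each model is a convex combination of the $N+1$ models at time $kW$, plus new steps with coefficients in $[0,1]$. Let $\omega$ and $\omega_i$ be the coefficients of $x_{kW}$ in the server model and in local model $i$. The sum $2N\omega+\sum_i\omega_i=2N$ is conserved, so $\omega\ge1/2$ throughout.

Every client communicates during the window, so at its end every $\omega_i\ge1/2$. The diameters $d_k$ of the set of models at times $kW$ therefore satisfy $d_{k+1}\le d_k/2+M_k$. This gives $d_k\le\mu_{k-1}$. Since $z^k$ lies in the convex hull of these models, the distance is at most $2\mu(t)$. ∎

**Proof of Proposition 2.2.** Let $M$ be the total mass, and let $v_{t,a}$ be the margin of $a$ at its owner's model. We construct a potential with $\Phi_0=0$, $\Phi_t\ge N'\|z_t\|^2$, and

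$$\Phi_{t+1}-\Phi_t\le\sum_am_{t,a}\,(2v_{t,a}+6\chi\gamma\Delta+1).\tag{6}$$

If $\chi=0$, take $\Phi_t=\sum_i\|x_t^{(i)}\|^2$, adding $2N\|x_t\|^2$ under rule (2). Communication is averaging and cannot increase $\Phi_t$. Each local step has mass at most one, so expanding the squares gives (6).

If $\chi=1$, take $\Phi_t=N\|z_t\|^2$. Let $t'$ be the last time client $i$ communicated. Each of $\|x_t^{(i)}-x_{t'}\|$, $\|x_{t'}-z_{t'}\|$ and $\|z_{t'}-z_t\|$ is at most $\gamma\Delta$. Thus $\langle a,z_t\rangle\le v_{t,a}+3\gamma\Delta$. A round has total mass at most $N$, and (6) follows.

Since $e^{-v}(v-\log T)\le1/T$ for all $v$,

$$\sum_{t<T}\sum_am_{t,a}v_{t,a}\le M\log T+N.$$

Separation gives $\|z_T\|\ge\rho M/N'$. Summing (6),

$$\rho^2M^2/N'\le M(2\log T+6\chi\gamma\Delta+1)+2N.$$

This proves the claim when $M\ge N$. Otherwise the claim is immediate. ∎

Now put $\varepsilon=\rho/12$ and $\eta=\gamma W\ge n$. Extend the run to the end of the window containing $T$. By the Chernoff bound and a union bound, with probability at least $1-\delta$, the weights $\pi_{t,a}$ of each example sum to $(1\pm\varepsilon)WN/n$ in every window. We work on this event.

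If all local models stay within $\varepsilon$ of $z^k$ during window $k$, the mass on $a$ in that window is

$$M_{k,a}=(1\pm3\varepsilon)\,\frac{\eta N}{n}\,|\ell'(\langle a,z^k\rangle)|.\tag{7}$$

The upper estimate also applies to any initial part of the window on which the distance condition holds. Call window $k$ *calm* if

$$\mu_{k-1}\le\varepsilon/4\qquad\text{and}\qquad\eta Nf(z^k)\le\varepsilon/16.$$

**Lemma B.1.** *If window $k$ is calm, then $\mu_k\le\varepsilon/4$ and*

$$\frac1{f(z^{k+1})}\ge\frac1{f(z^k)}+\frac{\eta\rho^2}{24}.$$

*In particular, with an unchanged step size, the next window is calm.*

**Proof.** Initially $\mu(kW)\le\varepsilon/8$. If $\mu(t)\le\varepsilon/4$, Proposition 2.1 and (7) bound the mass in rounds $[kW,t]$ by $2\eta Nf(z^k)\le\varepsilon/8$. Induction on $t$ gives $\mu_k\le\varepsilon/4$, so (7) holds for the whole window.

With $\eta'=\eta N/N'$, we obtain

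$$z^{k+1}=z^k-\eta'\bigl(\nabla f(z^k)+e\bigr),\qquad\|e\|\le3\varepsilon g(z^k)\le\tfrac14\|\nabla f(z^k)\|.$$

This step has length at most $\varepsilon$. Along it, $\eta'\|\nabla^2f\|\le2\eta'f(z^k)\le1/96$. Taylor's theorem gives

$$f(z^{k+1})\le f(z^k)-\tfrac12\eta'\|\nabla f(z^k)\|^2.$$

Since $\eta\ge n$, every example has loss below $\log2$ at $z^k$. Hence $\|\nabla f(z^k)\|\ge\rho f(z^k)/2$. As $\eta'\ge\eta/3$, the decrease is at least $\eta\rho^2f(z^k)^2/24$, which proves the claim. ∎

**Proof of Theorem 2.3.** Let $R=\lfloor T/W\rfloor$. Since $\sum_{k<R}\mu_k\le2M$, Proposition 2.2 and the assumption on $T$ give a window $k<R/2$ with $\mu_k\le4M/R\le\varepsilon/100$.

Proposition 2.1 shows that (7) holds in this window, so $\eta Ng(z^k)\le\varepsilon/75$. Since $\eta\ge n$, every $|\ell'(\langle a,z^k\rangle)|$ is below $1/2$. All margins are therefore positive, and $f(z^k)\le2g(z^k)$. Also $\mu_{k-1}\le2\mu_k$. Thus window $k$ is calm.

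Applying Lemma B.1 to this and all later windows gives $1/f(z^R)\ge\gamma\rho^2T/96$ and $\|x_T-z^R\|\le\varepsilon$. Finally, $f(x_T)\le e^\varepsilon f(z^R)$. ∎

**Proof of Corollary 2.4.** Put $P=\log^{100}T$ and $\delta=1/T$. If $\Delta>T/P$, take $\gamma=1/T$. Then $\|x_T\|\le1$ and $f(x_T)\le2$, which suffices for part 1.

Otherwise, take $\gamma=\min\{1,T/(P\Delta^2)\}$ for part 1 and $\gamma=1$ for part 2. In both cases $1/\gamma\le\Delta$, so $N\rho^{-3}W=O(\Delta\log^{64}T)$. Theorem 2.3 applies and gives both bounds. ∎

**Proof of Remark 2.5.** Choose $W$ as in Theorem 2.3 for step size one, and begin with step size $n/W$. The proof of that theorem shows that all windows are calm after the first $O(N\rho^{-3}(n+\log T))$.

By Lemma B.1, a calm window satisfies

$$\frac1{f(z^{k+1})}\ge\frac{16N\eta}{\varepsilon}\left(1+\frac{\rho^3}{4608N}\right).$$

We may therefore multiply the step size by $1+\rho^3/(4608N)$ in each later window without losing calmness. It reaches one within $O(N\rho^{-3}\log W)$ windows, and we keep it there. Under the conditions on $T$, $\Delta$ and the data in Corollary 2.4(2), this takes at most $T/2$ rounds. Lemma B.1 then gives $f(x_T)=O(1/(\rho^2T))$. ∎

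## C. Missing Details from Section 3

Each client has one example, so the process is deterministic. The instructions below refer to the current state, but they determine a pattern that can be computed in advance.

Divide time into *slots* of $\lfloor\Delta/2\rfloor$ rounds, numbered from zero. We show inductively that every client communicates in every slot. This gives gap $\Delta$. It also ensures, at every stage of the construction, that a *session* (the interval between consecutive communications of a client) has length at most $\Delta$.

Write $v_-=\max\{-v,0\}$.

**Lemma C.1 (Sessions).** *Suppose a client holding $a$ starts a session with margin $v$. Its update is a nonnegative multiple of $a$ that raises the margin by at most $v_-+E-1$. If $\|a\|=1$ and the session lasts at least $2v_-/\gamma$ rounds, the rise is at least $v_-$.*

**Proof.** Each step raises the margin by at most one, and by at most $1/\Delta$ once the margin is at least $\log\Delta$. The final margin is thus at most $\max\{v,\log\Delta\}+2$. For a unit vector, each step at a nonpositive margin raises it by at least $\gamma/2$. ∎

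Call a client *clean* if its current session started with margin at least $-1$. A communication by any set of clean clients moves the server by at most $E$ if the starter is absent. With the starter, the bound is $E+E/(\zeta N)\le5E^2/\theta$. The starter will speak only once in slot 0, before anyone else. Accordingly, put $E_0=E$ in slot 0 and $E_0=5E^2/\theta$ in later slots.

**Projections.** To *project with $p_j$*, let its clean pusher communicate. Then, while the server has $v=\langle p_j,x\rangle<-1$, let this pusher communicate again after $\lceil2|v|/\gamma\rceil$ rounds.

By Lemma C.1, each repetition raises $v$ by an amount between $|v|/N$ and $(|v|+E)/N$. If the initial margin is $v_0$, the total displacement is

$$\bigl((v_0)_-+O(E)\bigr)\,p_j.\tag{8}$$

The violations decrease geometrically, so this takes $O(1+N(v_0)_-/\gamma)$ rounds. The pusher ends clean.

**Cycles.** For the server model $(y,\xi)$, put $Y=y_1$ and $D=-\min_b\sigma_b$. Call the state *regular* if all clients are clean, $D>0$, and

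$$|y_2|\le\frac Y{1000},\qquad\frac{\Lambda D}2\le Y\le2\Lambda D,\qquad\sigma_0\le-\frac{\kappa D}2.$$

A *cycle with battery $b$* consists of two steps.

1. Battery $b$ communicates. If $Y\le\Lambda D$, all stragglers communicate with it. Everyone then waits $\lceil4Y/\gamma\rceil$ rounds.
2. For $k=1,\ldots,100$, project with $p_{k+25}$. After each projection, hold a *roll call*, in which every client whose example has planar part pointing along $r_k$ communicates. The starter is excused in slot 0.

**Lemma C.2 (Cycles).** *Suppose the state is regular, $\theta Y\ge E_0$, and $\sigma_b\le4D/\kappa$. If $b=0$, suppose also that $\sigma_0=-D$. Then a cycle with battery $b$ keeps $\sigma_0<0$ throughout and ends in a regular state. It changes $\xi$ by $\lambda u_b+e$, where*

$$\frac Y{3N}\le\lambda\le\frac D{300},\qquad\|e\|\le\frac{\kappa\lambda}2,$$

*and it lasts $O(N^2\lambda/\gamma)$ rounds.*

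**Proof.** Let $Y$ and $D$ denote the initial values. The assumptions give $|\sigma_b|\le Y/5$. A cycle has a constant number of operations. The estimates below show, by induction over these operations, that $\|y\|\le2Y$ and $|\sigma_0|\le Y$ throughout.

*Effect of each operation.* Clean clients move the server by at most $\theta Y$ at a time. By (8), projecting with $p_j$ changes $\xi$ by $O(\theta Y)$. Up to an error $O(\theta Y)$, it replaces $y$ by its Euclidean projection onto $\{\langle r_j,\cdot\rangle\ge0\}$.

The clients of step 1 report at roll call $50$. By Lemma C.1, the stragglers, if used, contribute $(Yr_{50}/3,\,0)+O(\theta Y)$. The battery contributes $\lambda(r_{50},u_b)$, where

$$\lambda=\frac{Y-\sigma_b+O(\theta Y)}{2N}\in\left[\frac Y{3N},\frac YN\right].$$

Regularity gives $Y/N\le D/300$. Since $\kappa/N$ is a constant multiple of $q^{-2}$, we can choose $c$ so that all the $O(\theta Y)$ errors together are at most $\kappa Y/(6N)\le\kappa\lambda/2$. This proves the bound on $e$, and the same bound holds at intermediate times.

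*Motion in the plane.* Put $\beta=\cos(\pi/50)$, so that $\beta^{50}=0.9059\ldots$. The $k$th Euclidean projection sends $r_{k-1}$ to $\beta r_k$. Let $s=1/3$ if the stragglers are used and $s=0$ otherwise. Euclidean projections are nonexpansive. Hence, after roll call $k$, the vector $y$ is within $Y/100$ of

$$Y\beta^kr_k\quad(k<50),\qquad Y(\beta^{50}+s)\beta^{k-50}r_k\quad(k\ge50).$$

The cycle therefore multiplies $Y$ by a factor in $[1.11,1.14]$ if $Y\le\Lambda D$, and by a factor in $[0.81,0.84]$ otherwise. Meanwhile, $D$ changes by less than one percent. Thus $Y/D$ stays in $[\Lambda/2,2\Lambda]$.

The last projection is onto $\{y_2\ge0\}$ and starts from $y_2\le-Y/25$. Consequently $|y_2|=O(\theta Y)$ at the end of the cycle, as regularity requires.

*Cleanliness.* Just after roll call $k$, we have $\langle r_k,y\rangle\ge0.8Y$, while every $\sigma_{b'}\ge-2D\ge-Y/5$. All participants therefore download a model at which their margin is positive. So all clients end the cycle clean.

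*The coordinate $\sigma_0$.* The cycle raises $D$ by at most $\lambda$. If $b\ne0$, it lowers $\sigma_0$ by at least $\kappa\lambda/2$, which preserves $\sigma_0\le-\kappa D/2$. At intermediate times, $\sigma_0\le-\kappa D/2+\kappa\lambda/2<0$. If $b=0$, then $\sigma_0\le-0.99D$ throughout, which also suffices.

Finally, the cycle takes $O(NY/\gamma)=O(N^2\lambda/\gamma)$ rounds. ∎

We will use the following consequence. A cycle with battery $b$ raises $\sigma_b$ by $(1\pm\kappa/2)\lambda$ and lowers each other $\sigma_{b'}$ by $(\kappa_{bb'}\pm\kappa/2)\lambda>0$.

**Proof of Theorem 3.1.** Put $F=E^2/\theta^2$ and $S_h=2FK^h/\kappa$. Battery $(h,j)$ has *level* $h$, and battery $*$ has level $0$. We use two procedures.

- To *heat* a battery of level $h$, run cycles with it until their values of $\lambda$ sum to at least $S_h$.
- To *cool*, run cycles while $D>F$, each time with a battery that minimizes $\sigma_b$.

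*The schedule.* In slot 0, the starter communicates as soon as its local margin reaches one. We then heat $*$ and cool.

Each later slot increments a counter with $H$ digits in $\{0,\ldots,B\}$, initially all zero. An increment raises some digit $h$ from $j-1$ to $j$ and resets the lower digits to zero. In the corresponding slot, we heat $(h,j)$ and cool. Nobody communicates in the rest of a slot.

This defines $(B+1)^H$ slots, which cover at least $B^H\Delta/3$ rounds. Afterwards, everyone communicates in every round. It remains to check that Lemma C.2 always applies and that the work fits into the slots.

*The initial state.* The starter waits $O(1/(\gamma\zeta^2))$ rounds and reports with local margin in $[1,2]$. The server moves from zero to

$$Y(r_0,u_*/40),\qquad 2E/\theta\le Y\le8E/\theta.$$

Here $D=-\sigma_0=Y/\Lambda\le F$ and $\sigma_*=D/\kappa$. All clients are clean, so the state is regular.

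*The condition $\theta Y\ge E_0$.* While we heat $*$, the value $D$ increases. By regularity, $Y$ stays at least half its initial value, so $\theta Y\ge E$. This heating lowers $\sigma_0$ below $-F$.

From then on, a cycle raises $\sigma_0$ only when $\sigma_0=-D<-F$, and by less than $D/100$. Thus $D\ge F/2$ at the start of every later cycle. This gives $\theta Y\ge\theta\Lambda F/4\ge5E^2/\theta$.

*Heating.* Suppose heating starts with $D\le F$ and $\sigma_b\le-4\sigma_0/\kappa$. Each cycle raises the left side of the second inequality by at most $2\lambda$ and its right side by at least $2\lambda$. The inequality therefore persists, and it implies the hypothesis $\sigma_b\le4D/\kappa$. It holds initially for $*$ and for any battery with $\sigma_b\le0$.

Before the last cycle, $D\le F+S_h\le2S_h$. The values of $\lambda$ therefore sum to a number in $[S_h,1.01S_h]$, and heating ends with $D\le3S_h$. Heating $(h,j)$ raises $\sigma_{(h,j)}$ by at most $2S_h$. It lowers all other $\sigma_{b'}$, and lowers each $\sigma_{(h',j')}$ with $h'<h$ by at least

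$$2K^{h'-h}S_h=2S_{h'}.\tag{9}$$

*Cooling.* A cooling cycle has $\sigma_b=-D$, so Lemma C.2 applies. It raises only $\sigma_b$, which stays negative. By (4), it lowers $\Sigma=\sum_{b'}(\sigma_{b'})_-$ by at least

$$\left(1-\tfrac14-\tfrac{\kappa q}2\right)\lambda\ge\lambda/2.$$

Initially $\Sigma\le3qS_H$. Hence cooling terminates, and its values of $\lambda$ sum to at most $6qS_H$.

*The counter.* Between slots, we maintain the invariant

$$\sigma_{(h,j)}\le2S_h\ \text{ for all }(h,j),\qquad \sigma_{(h,j)}\le0\ \text{ if }j\text{ exceeds digit }h.$$

It holds after slot 0, when all these values are negative. It guarantees that the next battery to be heated has $\sigma_b\le0$. By (9), heating that battery makes the values at all lower digits nonpositive, so the invariant holds for the incremented counter. Cooling preserves it.

*Duration.* The values of $\lambda$ in one slot sum to $O(qS_H)$. Including the starter's initial wait, the work in a slot takes

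$$O\!\left(\frac{N^2qS_H}\gamma+\frac1{\gamma\zeta^2}\right)=O\!\left(\frac{q^8E^2K^H}{\gamma}\right)$$

rounds. By (3), this fits with a round to spare. Every slot contains a full cycle, and the starter also speaks in slot 0. Thus every client communicates in every slot.

Lemma C.2 now shows that $\sigma_0\le0$ throughout all slots. This half-space is convex, which proves the theorem. ∎

**Proof of Corollary 3.2.** Let $B=\lceil\log T\rceil$, and let $H$ be the least integer with $B^H\ge3T/\Delta$. For large $T$, we have $\log T\le q\le\log^2T$, so the data set belongs to $\mathcal D_T$. Define $\gamma^*$ by equality in (3). Since $H=O(\log T/\log\log T)$,

$$\gamma^*T\le T^{O(1/\log\log T)}\,(T/\Delta)^2.\tag{10}$$

If $\gamma_t\ge\gamma^*$ for all $t<T$, keep the step size constant after time $T$ and apply Theorem 3.1. It gives $f(x_t)\ge(\log2)/3$ for all $t\le T$.

Otherwise, let $t^*$ be the first time with $\gamma_{t^*}<\gamma^*$. Run the slots of the construction that end by time $t^*$, and then keep all clients silent. At time $t^*$ and in every later round, let everyone communicate. This pattern has gap $\Delta$.

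Before time $t^*$, we have $\sigma_0\le0$. All clients are clean when they report at $t^*$, and the starter's update can only lower $\sigma_0$. Thus $\sigma_0\le E$ at time $t^*$. At every time up to $t^*$, one of $p_0$ and $p_{50}$ therefore has margin at most $\theta E\le1$. Consequently $f(x_t)\ge\ell(1)/3\ge1/10$ for $t\le t^*$.

After time $t^*$, the algorithm is gradient descent on $f$. By Appendix A,

$$\frac1{f(x_{t+1})}\le\frac{\exp\bigl(\gamma_t\min\{1,f(x_t)\}\bigr)}{f(x_t)}\le\frac1{f(x_t)}+2\gamma_t.$$

The step sizes are non-increasing, so $1/f(x_t)\le10+2T\min\{1,\gamma^*\}$ for every $t\le T$. Together with (10), this proves the corollary. ∎
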